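# A seven-thirds law for bump extinction at the discontinuous saddle-node of an excitatory/inhibitory neural field

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bump of persistent activity can lose a memory by wandering or by vanishing. Cihak, Eissa, and Kilpatrick described wandering in a neural field with separate excitatory (E) and inhibitory (I) populations, whose stable bumps end at a discontinuous saddle-node bifurcation. We determine how close to this bifurcation a bump lives long enough to wander. We work on a ring, with step-like firing rates, spatially smooth multiplicative noise of intensity $\epsilon$, and inhibition fast enough for stability. Without I-I connections, we prove that the lifetime at distance $\mu\to0$ from the bifurcation is $\exp[(c+o(1))\mu^{7/3}/\epsilon]$, up to a factor $\log^2(1/\mu)$, whenever $\mu^{7/3}/\epsilon\to\infty$. The classical saddle-node exponent is $3/2$. The constant $c$ solves a control problem for an impact oscillator and depends on the noise only through its variance in the I population, so interpopulation correlations cannot improve it. Bumps survive the wandering timescale $1/\epsilon$ only beyond a sharp critical distance of order $(\epsilon\log(1/\epsilon))^{3/7}$. Fixed, weak I-I connections raise the lifetime to at least $\exp(c'\mu^2/\epsilon)$.

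## 1. Introduction

During delayed estimation tasks, localized cortical activity holds the value of a continuous cue, and its displacement predicts the error of the response [4, 12]. Neural fields represent this activity as a bump [2], which weak noise moves like a Brownian particle [8]. This description presumes that the bump is still there at the end of the delay.

Cihak, Eissa, and Kilpatrick [3] extended the description to separate E and I bumps. They found that correlating the noise between the populations reduces wandering. Their interface approximation is most useful at high firing thresholds, where the I bump is narrow. As the thresholds rise further, the I bump shrinks to a point and the stable branch ends in a *discontinuous saddle-node*. They propose the dynamics near this point as a direction for further work. Their diffusion coefficient stays of order $\epsilon$ up to the bifurcation, which suggests that a memory lasts for a time of order $1/\epsilon$ throughout. A recent extension to interneuron subtypes likewise treats linear stability and diffusion [1].

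Existing theories of extinction do not say when this prediction fails. At distance $\mu$ from a smooth saddle-node, the activation barrier scales as $\mu^{3/2}$, with crossovers in underdamped systems (see [5] and its references). The closest study for bumps is Kilpatrick's amplitude equation at the smooth saddle-node of a single population [7]. Rigorous large deviation and metastability results [9, 10] assume regular nonlinearities and do not address this bifurcation. Here the stable and unstable bumps are a distance of order $\mu$ apart and the instability does not slow down, so the natural guess for the barrier is $\mu^2$.

We show that, on a ring without I-I connections, the barrier is of the smaller order $\mu^{7/3}$, and we find its constant (Theorem 4.1). The proof gives a lower bound on the lifetime and constructs fluctuations that attain it. It applies to the full field, with $\mu$ and $\epsilon$ tending to zero together. Weak I-I connections restore a barrier of order at least $\mu^2$ (Theorem 4.3).

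The mechanism is a brief burst of inhibition. If the peak of the I profile exceeds threshold by $h$, an interval of length about $\sqrt h$ becomes active. Over a time $t$, this narrows the E bump by about $t\sqrt h$, which is fatal once it reaches $\mu$. Meanwhile the lost excitation lowers the I peak by about $\mu t$. Balancing these effects gives $t\sim\mu^{1/3}$ and $h\sim\mu^{4/3}$, at a Gaussian cost $h^2/t\sim\mu^{7/3}$.

We first specify the model (Section 2). We then describe the bifurcation and the control problem that fixes the constant (Section 3), before stating and proving the lifetime estimates (Section 4).

## 2. The Model

Let $x$ lie on the ring $\mathbb R/2L\mathbb Z$, with $|x|$ its distance from $0$. We study the equations of [3], in the Itô sense:

$$
\begin{aligned}
du&=(-u+I_u)\,dt+\sqrt{\epsilon|u|}\,dW_u, & I_u&=w_{ee}*f(u-\theta_u)-w_{ei}*f(v-\theta_v),\\
\tau\,dv&=(-v+I_v)\,dt+\sqrt{\epsilon|v|}\,dW_v, & I_v&=w_{ie}*f(u-\theta_u)-w_{ii}*f(v-\theta_v).
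\end{aligned}\tag{2.1}
$$

Each kernel is a positive $C^2$ function of $|x|\in[0,L]$ with negative derivative on $(0,L)$, except that $w_{ii}$ may vanish identically. This includes the exponential kernels of [3]. We write $\mathcal W(x)=\int_0^xw$, with the same subscripts.

The firing rate $f$ is any Borel function into $[0,1]$ that equals $0$ below $-\mu^2$ and $1$ above $\mu^2$, where $\mu$ is the small parameter of Section 3.1. The Heaviside function is the main example.

The noise $W=(W_u,W_v)$ is a fixed Wiener process with values in $C^1\times C^1$. Its components have covariances $C_u(x-y)t$ and $C_v(x-y)t$. Their cross-covariance is arbitrary.

A solution is a jointly measurable adapted pair, continuous in $t$, that satisfies (2.1) at each $x$. Our results hold for every solution. For Lipschitz $f$, existence follows by the usual Picard iteration in $L^1$ with the Yamada–Watanabe estimate. We do not address well-posedness for discontinuous $f$. The **lifetime** of the bump is

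$$T=\inf\{t:\operatorname{ess\,sup}_x u(x,t)<\theta_u\}.$$

We use four standard facts [6, 11].

- The norm of a Gaussian vector in a separable Banach space has Gaussian tails (Fernique).
- A continuous local martingale $M$ with $M_0=0$ is a Brownian motion run at the clock $\langle M\rangle$.
- For such $M$ and $\lambda,x>0$, we have $\mathbb P(\sup_t[M_t-\frac\lambda2\langle M\rangle_t]\ge x)\le e^{-\lambda x}$.
- On a bounded interval, the paths $\xi$ from $0$ with *action* $\frac12\int\dot\xi^2\le A$ form a compact set in the uniform norm. For a Brownian motion $B$ and $\Lambda\to\infty$, the path $\Lambda^{-1/2}B$ lies within any fixed distance of a given member with probability at least $e^{-(A+o(1))\Lambda}$. It lies outside any fixed neighborhood of the set with probability at most $e^{-(A-o(1))\Lambda}$ (Schilder).

## 3. Deterministic Analysis

### 3.1. Stationary solutions near the saddle-node

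Fix $a_*\in(0,L/2)$ and parametrize the thresholds by

$$\theta_v=2\mathcal W_{ie}(a),\qquad \theta_u=\mathcal W_{ee}(2a-2\mu),\qquad a=a_*+O(\mu),\qquad\mu\downarrow0 .$$

The bifurcation is at $\mu=0$, and $\mu$ is comparable to the distance from it in the threshold plane. The profiles $U=w_{ee}*1_{[-a,a]}$ and $V=w_{ie}*1_{[-a,a]}$ are positive, decrease strictly in $|x|$, and have Lipschitz derivatives. The I profile grazes its threshold:

$$V(x)=\theta_v-|w_{ie}'(a)|x^2+O(|x|^3).\tag{3.1}$$

The unstable *Narrow* bump has E half-width $a-\mu$ and no active inhibition. When $w_{ii}=0$, the half-widths of the Heaviside *Broad* bump solve

$$
\begin{aligned}
\mathcal W_{ee}(2a_u)-\mathcal W_{ei}(a_u+a_v)+\mathcal W_{ei}(a_u-a_v)&=\theta_u,\\
\mathcal W_{ie}(a_u+a_v)+\mathcal W_{ie}(a_u-a_v)&=\theta_v .
\end{aligned}
$$

The implicit function theorem gives $a_u=a+O(\mu^2)$ and $a_v=\mu w_{ee}(2a_*)/w_{ei}(a_*)+O(\mu^2)$. We allow any deterministic initial data with

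$$\|u_0-U\|_{C^1}+\|v_0-V\|_{C^1}=O(\mu),\quad u_0(\pm a)=\theta_u+o(\mu),\quad v_0(0)=\theta_v+O(\mu^2).\tag{3.2}$$

This Broad bump is one such choice. Define

$$\alpha=w_{ee}(0)-w_{ee}(2a_*),\qquad k=\frac{2w_{ee}(2a_*)}{\alpha},\qquad\gamma=\frac1\tau,\qquad\nu=k\tau,$$

$$\beta=\frac{\alpha\,w_{ii}(0)}{2w_{ie}(a_*)w_{ei}(a_*)},\qquad \delta=\left(\frac{\tau\alpha^2|w_{ie}'(a_*)|}{8w_{ei}(a_*)^2w_{ie}(a_*)}\,\mu\right)^{1/3}.$$

For $w_{ii}=0$, the scale eigenvalues computed in [3] have real part tending to $(k-\gamma)/2$. In the rest of this section we assume $w_{ii}=0$ and the stability condition $\nu<1$.

### 3.2. Flights and bounces

Section 4.1 reduces the field to the scaled excess width $p$ of the E bump and the scaled height $q$ of the I peak above threshold. Without noise, their leading-order equations are

$$\dot p=k(1+p)-\delta^{-3/2}\sqrt{q_+},\qquad \dot q=p-\gamma q .$$

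These describe a damped particle with position $q$ and velocity $s=p-\gamma q$, which meets a stiff wall at $q=0$. Its energy is

$$H=\tfrac12s^2+\Phi(q)+G(q/\delta),\qquad\Phi(q)=-k\left(q+\tfrac\gamma2q^2\right),\qquad G(Q)=\tfrac23Q_+^{3/2},\tag{3.3}$$

and $\dot H=-(\gamma-k)s^2$. We call motion in $q<0$ a *flight*.

**Lemma 3.1.** *A flight that leaves $q=0$ with $p=-r\in(-1,0)$ returns with $p=R(r)$, where $0<R(r)<\min(r,\nu)$. With $R(0)=0$, the map $R$ is continuous on $[0,1)$ and depends only on $\nu$.*

*Proof.* During the flight, $p=-1+(1-r)e^{kt}$ increases and $\frac{d}{dt}(e^{\gamma t}q)=e^{\gamma t}p$. So $q$ returns once, with $p>0$, and the return depends continuously on $r$. Energy loss gives $R(r)<r$. The quantity $X=(k+\gamma)(q+\tau)-1-p$ obeys $\dot X=-\gamma X$ and equals $\nu-p$ when $q=0$. It starts positive, so $R(r)<\nu$. Rescaling $t$ and $q$ by $\tau$ leaves only the parameter $\nu$. ∎

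Inside the wall, use $Q=q/\delta$, $z=-p$, and the fast time $\vartheta=t/\delta$. With a control $h$ in place of the I noise, the limiting equations are

$$\frac{dz}{d\vartheta}=\sqrt{Q_+},\qquad\frac{dQ}{d\vartheta}=-z+h .\tag{3.4}$$

The energy $\mathcal H=z^2/2+G(Q)$ then satisfies $d\mathcal H/dz=h$. This motivates defining the cost of a *bounce* from incoming speed $r\ge0$ to outgoing speed $r'\ge0$ as

$$J(r,r')=\inf_{\mathcal H}\ \frac12\int_{\mathbb R}\frac{\mathcal H'(z)^2}{\left[\frac32\left(\mathcal H(z)-z^2/2\right)_+\right]^{1/3}}\,dz .\tag{3.5}$$

Here $\mathcal H\ge0$ is absolutely continuous, equals $r^2/2$ near $-\infty$, and equals $r'^2/2$ near $+\infty$. We set $0/0=0$ and $c/0=\infty$ for $c>0$.

The Narrow bump has $p=-1$. The least cost of reaching this width from rest is

$$K=K(\nu)=\inf\Big\{\sum_{j=1}^NJ\big(R(r_{j-1}),r_j\big):\ N\ge1,\ r_0=0,\ r_1,\dots,r_{N-1}\in(0,1),\ r_N=1\Big\}.\tag{3.6}$$

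### 3.3. Bounding the cost of extinction

**Lemma 3.2.**

(a) *$J(r,r)=0$, and $J(\lambda r,\lambda r')=\lambda^{7/3}J(r,r')$ for $\lambda>0$.*

(b) *If $r\le\bar r\le r'$, then $J(\bar r,r')\le J(r,r')$. If $r<r'\le r''$, then*
$$J(r,r'')\le\Big(\frac{r''^2-r^2}{r'^2-r^2}\Big)^2J(r,r').$$

(c) *For $r'>0$, the infimum (3.5) may be restricted to profiles that are constant outside $[-r,r']$ and satisfy $\mathcal H-z^2/2\ge\iota(z+r)(r'-z)$ inside, for some $\iota>0$.*

(d) *$\displaystyle \frac{0.198\,(1-\nu^{5/3})^2}{0.842+\nu}\le K\le J(0,1)<0.27$.*

*Proof.* (a) Use a constant profile, and the rescaling $\lambda^2\mathcal H(z/\lambda)$.

(b) For the first claim, replace $\mathcal H$ by $\max(\mathcal H,\bar r^2/2)$. For the second, replacing $\mathcal H$ by its running maximum, capped at $r'^2/2$, does not raise the cost. So we may take $\mathcal H$ nondecreasing. Multiplying $\mathcal H-r^2/2$ by $\kappa\ge1$ then multiplies the numerator by $\kappa^2$ and does not decrease the denominator.

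(c) Put $\Gamma=\mathcal H-z^2/2$. Finite cost forces $\Gamma'=-z$ almost everywhere on $\{\Gamma\le0\}$. Since $\Gamma(0)\ge0$, the set $\{\Gamma\ge0\}$ is an interval, outside which $\mathcal H$ is constant. This interval must be $[-r,r']$. Adding $\iota(z+r)(r'-z)$ on it enlarges the denominator, and raises the square root of the cost by at most $O(\iota^{5/6})$.

(d) The choice $\Gamma=\frac23z(1-z)$ on $[0,1]$ gives
$$J(0,1)\le\tfrac{11}{84}\int_0^1[z(1-z)]^{-1/3}dz<0.27 .$$
The last bounce in (3.6) has incoming speed $r<\nu$. For a nondecreasing profile, $\mathcal H\le1/2$, so $\Gamma\le\mathcal H(1-z^2)$. The Cauchy–Schwarz inequality gives
$$2J(r,1)\int_{-r}^1(1-z^2)^{1/3}dz\ge\Big(\int_{r^2/2}^{1/2}(\tfrac32\mathcal H)^{-1/6}d\mathcal H\Big)^2\ge0.396\,(1-r^{5/3})^2 .$$
The integral on the left is at most $0.842+r$. ∎

The default parameters of [3] are $w_{ee}=0.5e^{-|x|}$, $w_{ei}=w_{ie}=0.15e^{-|x|/2}$, and $\tau=1$. With $L=3\pi$ and $\theta_u=\theta_v$, they give $a_*\approx3.58$ and $\nu\approx0.0016$. Hence $0.23<K<0.27$ for that network.

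## 4. Analysis of stochastic bump extinction

Throughout, we assume the setting of Section 2, initial data satisfying (3.2), and the nondegeneracy conditions $C_v(0)>0$ and $C_u(0)+C_u(2a_*)>0$. Set

$$\Lambda=\frac{2}{\theta_vC_v(0)}\left(\frac{\tau\alpha^2\,w_{ie}(a_*)^5\,|w_{ie}'(a_*)|}{w_{ei}(a_*)^2}\right)^{1/3}\frac{\mu^{7/3}}{\epsilon}.$$

**Theorem 4.1.** *Let $w_{ii}=0$ and $\nu<1$. Let $\mu\to0$ and $\Lambda\to\infty$, at any relative rate. Then for every $\eta>0$,*
$$\mathbb P\left(e^{(K-\eta)\Lambda}\le T\le\log^2(1/\mu)\,e^{(K+\eta)\Lambda}\right)\to1 .$$

Neither $K$ nor $\Lambda$ involves the E noise or the cross-covariance. To compare with the wandering theory, let $\Delta(t)$ be the midpoint of the E active region and put $D=\epsilon\theta_u[C_u(0)-C_u(2a)]/(2\alpha^2)$. This is the coefficient $D_u$ of [3], to which their long-time interface prediction reduces at the bifurcation.

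**Corollary 4.2.** *Assume the hypotheses of Theorem 4.1.*

(a) *In probability, $\epsilon T\to\infty$ if $\liminf K\Lambda/\log(1/\epsilon)>1$, and $\epsilon T\to0$ if $\limsup K\Lambda/\log(1/\epsilon)<1$.*

(b) *Suppose $\limsup K\Lambda/\log(1/\mu)<1/3$. There are a Brownian motion $B_0$ and a constant $C$ such that, with probability tending to one,*
$$\Delta(t)=\Delta(0)+\sqrt D\,B_0(t)+o(\sqrt\epsilon)\quad\text{uniformly for }0\le t\le T-C\log^2(1/\mu).$$

Part (a) locates the critical distance $\mu\asymp(\epsilon\log(1/\epsilon))^{3/7}$. In the regime of part (b), the bump follows the predicted Brownian law until just before it vanishes.

**Theorem 4.3.** *Suppose $0<w_{ii}(0)w_{ee}(2a_*)<w_{ei}(a_*)w_{ie}(a_*)$, that is, $0<k\beta<1$. There are $c,C>0$ such that, for small $\mu$, all $\epsilon\le\mu^2$, and all $t\ge0$,*
$$\mathbb P(T\le t)\le C(1+t)\,e^{-c\mu^2/\epsilon}.$$

The weak I-I strength $w_{ii}(0)=0.01$ used in [3] gives $k\beta\approx0.006$.

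In the proofs, $c$ and $C$ are positive constants independent of $\mu$ and $\epsilon$. Pathwise error terms are uniform in time and in the sample path.

### 4.1. Reduction to two variables

For $0<n\le1$, let $S$ be the first time $t$ at which $\sqrt\epsilon\,\|W(t)-W(t')\|_{C^1}=n\mu$ for some $t'\in[(t-1)_+,t]$. Fernique's theorem and a union bound give

$$\mathbb P(S\le t)\le C(1+t)\,e^{-cn^2\mu^2/\epsilon}.\tag{4.1}$$

The I interfaces may appear and disappear, so we track the total inhibitory activity instead. Define

$$F(t)=\frac{w_{ei}(a_*)}{\alpha\mu}\int f(v-\theta_v)\,dx\ge0,$$

$$\sigma_1^2=\frac{\epsilon\theta_u[C_u(0)+C_u(2a)]}{2\alpha^2\mu^2},\qquad\sigma_2^2=\frac{\epsilon\theta_vC_v(0)}{4w_{ie}(a_*)^2\mu^2}=\frac\delta\Lambda .$$

Note that $\sigma_1\asymp\sigma_2$.

**Proposition 4.4.** *Let $0\le k\beta<1$ and $\epsilon\le\mu^2$, and let $n$ and $\mu$ be sufficiently small. There are Brownian motions $B_0,B_1,B_2$, possibly correlated, and continuous adapted processes $p,q$ with $p(0)=o(1)$ and $q(0)=O(\mu)$, for which the following hold up to*
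$$\zeta=S\wedge\inf\{t:p(t)=-2\}.$$

(a) *The field is within $C\mu$ in $C^1$ of a translate of $(U,V)$. The set $\{u\ge\theta_u\}$ is an interval with half-width $a+\mu p+O(\mu^2)$ and midpoint $\Delta(0)+\sqrt D B_0(t)+O(\mu^{3/2}(1+t))$.*

(b) *With errors $|e_1|\le C\mu^{1/2}(1+F)$ and $|e_2|\le C\mu+C\beta\mu^{1/2}F$,*
$$
\begin{aligned}
dp&=[k(1+p)-F+e_1]\,dt+\sigma_1dB_1,\\
dq&=[p-\gamma q-\beta F+e_2]\,dt+\sigma_2dB_2 .
\end{aligned}\tag{4.2}
$$
*Moreover, for a constant $C_1$,*
$$F=\delta^{-3/2}\sqrt{q_+}+O(1),\qquad F=0\ \text{ when }q\le-C_1\mu .\tag{4.3}$$

(c) *We have $|p|+|q|\le C$ and $q\le Cn+o(1)$. On any time interval of length at most one, $\int F\,dt\le C$, and each $N_i=\int e_i\,dt+\sigma_iB_i$ oscillates by at most $Cn+o(1)$.*

*Proof.* For now, also stop when $p$ reaches a constant $\bar p>2$. Step 3 removes this restriction.

*Step 1: one unit of time.* On $[j,j+1]$, measure $x$ from an origin $c_j$ chosen at time $j$, with $c_0=0$. Put $g_u=\sqrt u-\sqrt U$, $g_v=\sqrt v-\sqrt V$, and $\mathcal D=\|g_u\|_{C^1}+\|g_v\|_{C^1}$. Taking square roots (the Lamperti transform) makes the noise additive. While $v>0$,

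$$\tau\,dg_v=\left[-g_v+\frac{I_v-V+g_v^2-\epsilon C_v(0)/(4\tau)}{2(\sqrt V+g_v)}\right]dt+\frac{\sqrt\epsilon}2\,dW_v,\tag{4.4}$$

and similarly for $g_u$ with $\tau$ replaced by $1$.

The kernels are Lipschitz, so $\|w*r\|_{C^1}\le C\|r\|_{L^1}$. Given the realized inputs, (4.4) is therefore a locally Lipschitz integral equation in $C^1$ while $\mathcal D$ is small. By uniqueness at each $x$, its solution agrees with the field almost everywhere. We use this representative.

Define
$$p_\pm=\frac{2\sqrt{\theta_u}\big(\sqrt{u(\pm a)}-\sqrt{\theta_u}\big)}{\alpha\mu},\qquad q=\frac{\tau\sqrt{\theta_v}\big(\sqrt{v(0)}-\sqrt{\theta_v}\big)}{w_{ie}(a_*)\mu},$$
and set $p=(p_++p_-)/2$ and $y=(p_+-p_-)/2$. Suppose $\mathcal D(j)\le M\mu$ and $|y(j)|\le1$, and work while $\mathcal D\le2M\mu$. The $O$ terms below may depend on $M$.

Since $U'(\pm a)=\mp\alpha+O(\mu)$, the E interfaces lie at $\pm(a+\mu p_\pm)+O(\mu^2)$. The rate $f(u-\theta_u)$ differs from the indicator of this interval by $O(\mu^2)$ in $L^1$.

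By (3.1), $f(v-\theta_v)$ is supported in $|x|=O(\mu^{1/2})$. There,
$$v(x)-\theta_v=2\gamma w_{ie}(a_*)\mu q-|w_{ie}'(a_*)|x^2+O(\mu^2+\mu|x|).$$
So the I rate is one inside, and zero outside, the radius $(2\gamma w_{ie}(a_*)\mu q_+/|w_{ie}'(a_*)|)^{1/2}$, except within $O(\mu)$ of that radius. It vanishes identically if $q\le-C_1\mu$. This is (4.3).

Evaluating the inputs gives
$$
\begin{aligned}
I_u(\pm a)&=\theta_u+\mu\big[w_{ee}(2a_*)(2+p_\mp)+w_{ee}(0)p_\pm-\alpha F\big]+O(\mu^2+\mu^{3/2}F),\\
I_v(0)&=\theta_v+2w_{ie}(a_*)\mu\,(p-\beta F)+O(\mu^2+\beta\mu^{3/2}F).
\end{aligned}
$$
Substitution in (4.4) yields the equation for $q$, together with
$$dp_\pm=\big[k(1+p)-F+O(\mu^{1/2})(1+F)\big]dt+\frac{\sqrt{\epsilon\theta_u}}{\alpha\mu}\,dW_u(\pm a).\tag{4.5}$$

*Step 2: iteration.* Let $C_0$ denote constants that may depend on $\bar p$ but not on $M$, provided $\mu$ is small in terms of $M$. Since $|p|\le\bar p+o(1)$, the sum of the equations (4.5) gives $\int_j^tF\le C_0$. Their difference then gives $|y|\le C_0$. Hence
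$$\int_j^t\big(\|I_u-U\|_{C^1}+\|I_v-V\|_{C^1}\big)\le C_0\mu .$$
Variation of constants in (4.4), with the noise integrated by parts, gives
$$\mathcal D(t)\le e^{-\min(1,\gamma)(t-j)}M\mu+C_0\mu .$$

Set $c_{j+1}=c_j+\mu y(j+1)$. This shift adds at most $C_0\mu$ to $\mathcal D$. Near $\pm a$ we have $u_x=\mp\alpha+O(\mu)$, and near $0$ we have $v_x=O(\mu)$. The shift therefore resets $y$ to $O(\mu)$ and changes $p$ and $q$ by $O(\mu)$. For large $M$, the induction closes.

Spread each jump of $p$ and $q$ linearly over the next unit interval. This changes the processes and their drifts by $O(\mu)$, which preserves (b). The noises evaluated in the successive frames concatenate to Brownian motions, by homogeneity and Lévy's characterization. After $\zeta$ we keep the frame fixed. The midpoint is $c_j+\mu y+O(\mu^2)$, so (4.5) also gives (a).

*Step 3: bounds.* The bound on $N_i$ is now immediate, with $C$ independent of $\bar p$. If $q\ge\mu^{1/2}$, then $F\ge c\mu^{-1/4}$. Such excursions last for a time $O(\mu^{1/4})$, so $q\le Cn+o(1)\le1$. Below $-2\tau$ we have $F=0$ and $p\ge-2$, so variation of constants gives $q\ge-2\tau-1$.

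The combination $\beta p-q$ does not feel $F$:
$$d(\beta p-q)=[k\beta-(1-k\beta)p+\gamma q]\,dt+d(\beta N_1-N_2).$$
Let $p_1=(2\tau+\gamma+5)/(1-k\beta)$. If $p$ started at $p_1$ and stayed above it for a unit of time, the right side would integrate to at most $-2\tau-3$. The left side would integrate to at least $-2\tau-2$. So excursions above $p_1$ are shorter than one. Since $F\ge0$, Gronwall's inequality gives $p<(p_1+2)e^k$. Choose $\bar p$ larger than this. ∎

In Sections 4.2–4.4 we assume the hypotheses of Theorem 4.1 and take $n=\mu^{1/12}$. Before $\zeta$, we then have $q\le o(1)$, and the $N_i$ oscillate by $o(1)$ on bounded intervals. Since $n^2\mu^2/\epsilon\asymp\mu^{-1/6}\Lambda$, (4.1) gives

$$\mathbb P\big(S\le\log^2(1/\mu)\,e^{A\Lambda}\big)\to0\quad\text{for every fixed }A.\tag{4.6}$$

### 4.2. Collapse below the Narrow bump

**Lemma 4.5.** *We have $T\ge\zeta$. There is a constant $C$ such that $T\le\zeta+C\log^2(1/\mu)$ whenever $S$ exceeds this time.*

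*Proof.* The first claim follows from Proposition 4.4(a). For the second, suppose $I_u(x,\cdot)\le\bar I$ on $[t_1,t]\subset[0,S]$, where $\bar I\ge\theta_u/2$. While $g=\sqrt u-\sqrt{\bar I}$ is positive, its drift is at most $-g/2$ and its noise is additive. So, for almost every $x$,

$$\sqrt{u_+(x,t)}\le\sqrt{\bar I}+e^{-(t-t_1)/2}\Big(\sqrt{u_+(x,t_1)}-\sqrt{\bar I}\Big)_++Cn\mu .\tag{4.7}$$

In particular, $u$ is bounded above.

Center the coordinates at $\Delta(\zeta)$. Suppose the E rate is supported in $[-b,b]$, where $d=a-\mu-b\ge\mu/2$. Discarding inhibition gives $I_u\le w_{ee}*1_{[-b,b]}$. This function is Lipschitz, decreases in $|x|$, and equals $\mathcal W_{ee}(2b)\le\theta_u-2w_{ee}(L)d$ at $b$. For a small constant $c$, it follows that

$$I_u\le\theta_u-cd\quad\text{on }|x|\ge b-cd.\tag{4.8}$$

At time $\zeta$ we have $p=-2$, so $u\le\theta_u-c'\mu$ on $|x|\ge b_0=a-3\mu/2$. While the E rate is supported in $[-b_0,b_0]$, (4.7) and (4.8) keep $u$ below threshold outside by a fixed multiple of $\mu$. Over a further time $\mu^2$, the variable $\sqrt u$ can rise near threshold by only $O(\mu^2+n\mu)$. By induction, the support stays in $[-b_0,b_0]$ until $S$.

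Whenever the support stays in $[-b,b]$, (4.7) and (4.8) show that after a further time $4\log(1/\mu)$ we have $u\le\theta_u-cd/2$ on $|x|\ge b-cd$. Each such step multiplies $d$ by $1+c$. After $O(\log(1/\mu))$ steps, the inequality holds on the whole ring. ∎

### 4.3. Lower bound on the lifetime

We follow the Freidlin–Wentzell strategy [6] of excluding both quick escapes and long excursions. Their theorems do not apply directly, because the drift becomes singular as $\mu\to0$.

Write $s=p-\gamma q$ and $Q=q/\delta$, and let $H$ be the energy (3.3). Then $H(0)=o(1)$. For small $\rho>0$, let
$$\zeta_\rho=\zeta\wedge\inf\{t:H=(1-\rho)^2/2\}.$$
Before $\zeta_\rho$, $F>0$ implies $q=o(1)$, and hence $|p|\le1-\rho+o(1)$. So $F=0$ when $p\le-1+\rho/2$, and the drift $k(1+p)$ keeps $p\ge-1+\rho/4$. It follows that $q\ge-\tau$, $\Phi(q)\ge-o(1)$, and $Q\le1$.

**Lemma 4.6.** *Fix $A,T_1,\eta>0$, and let $j\ge0$ be an integer. There are a Brownian motion $\tilde B$ and a nondecreasing clock $\phi$ such that, outside an event of probability $O(e^{-A\Lambda})$ uniformly in $j$,*
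$$\Big|H(t)-H(j)+(\gamma-k)\int_j^ts^2-\Lambda^{-1/2}\tilde B(\phi(t))\Big|\le\eta,\qquad\Big|\phi(t)-\int_j^t\sqrt{Q_+}\,F\Big|\le\eta\tag{4.9}$$
*for $j\le t\le(j+T_1)\wedge\zeta_\rho$.*

*Proof.* All integrals are over this time interval. We first bound the time spent near the wall at nonzero speed. Let $\chi$ be smooth, odd, and nondecreasing, with $\chi(s)=0$ for $|s|\le\iota_1/2$ and $|\chi(s)|=1$ for $|s|\ge\iota_1$. Put $\psi=\tanh$ and
$$\Theta=\delta^{-1}\int|\chi(s)|\,\psi'(Q)\,dt .$$
By Itô's formula, the bounded process $\chi(s)\psi(Q)$ has drift
$$\delta^{-1}\chi(s)\Big[(s+e_2)\psi'(Q)+\frac{\psi''(Q)}{2\Lambda}\Big]+O(1+F).$$
Its martingale part $M$ satisfies $\langle M\rangle\le C(1+\Theta)/\Lambda$. Since $|\psi''|\le2\psi'$, we obtain $\iota_1\Theta/4\le C-M$. Apply the exponential martingale inequality to $-M$, with $\lambda$ a small multiple of $\Lambda$. This gives $\Theta\le C(A,T_1,\iota_1)$ outside probability $e^{-A\Lambda}$.

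Next choose $G_\iota\in C^2$ that vanishes for $Q\le\iota/2$ and satisfies $0\le G_\iota'\le\sqrt{Q_+}$, with $G_\iota'=\sqrt Q$ for $Q\ge\iota$. Replacing $G$ by $G_\iota$ changes $H$ by at most $\iota^{3/2}$. The modified energy satisfies
$$dH_\iota=\Big[-(\gamma-k)s^2+s\Big(\frac{G_\iota'}\delta-F\Big)+\frac{G_\iota''}{2\delta\Lambda}+o(1)(1+F)\Big]dt+\frac{\sigma_2}{\delta}G_\iota'\,dB_2+dM',$$
where $\langle M'\rangle\le C\delta/\Lambda$. Thus $\sup|M'|\le\eta/4$ outside probability $2e^{-c\Lambda/\delta}$.

By (4.3), $\delta F=\sqrt{Q_+}+O(\delta)$. For fixed $\iota$, the term containing $G_\iota''$ is therefore $O(F/\Lambda)$. The difference $G_\iota'/\delta-F$ is $o(1)F$ on $\{Q\ge\iota\}$, and is at most $F$ in absolute value elsewhere. On $\{F>0,\ Q<\iota\}$ we have $|Q|\le1$ and $\delta F\le2\sqrt\iota$. Hence
$$\int|s|F\,1_{\{Q<\iota\}}\le\iota_1\int F+C\sqrt\iota\,\Theta .$$
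This is as small as we wish if we choose first $\iota_1$ and then $\iota$ small.

The remaining martingale equals $\Lambda^{-1/2}\tilde B(\phi)$, with $\phi=\delta^{-1}\int (G_\iota')^2dt$. This clock differs from $\int\sqrt{Q_+}F$ by at most $(C\sqrt\iota+o(1))\int F$. ∎

Call a time interval before $\zeta_\rho$ a *passage* if $H\ge\rho^2/2$ on it, and $H$ starts at $\rho^2/2$ and ends at $(1-\rho)^2/2$. Call it a *long stay* if $H\ge\rho^2/2$ on it and its length is $T_0$.

**Lemma 4.7.** *Let $0<A<K$. There are $\rho$ and $T_0$ such that $[j,j+T_0+1]$ contains a passage or a long stay with probability at most $e^{-(A-o(1))\Lambda}$, uniformly in $j$.*

*Proof.* The clock in (4.9) is bounded. By Schilder's theorem, outside an event of the stated probability, (4.9) holds and $\Lambda^{-1/2}\tilde B$ is within $\eta$ of a path of action at most $A$. It suffices to show that, for some $\eta>0$ and all small $\mu$, such sample paths have no passage or long stay.

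Suppose otherwise. Take a sequence of offending paths and intervals with $\eta,\mu\to0$, and translate the intervals to start at zero. Along a subsequence, their lengths converge, possibly to zero, and $\Lambda^{-1/2}\tilde B$ converges uniformly to a path $\xi$ of action at most $A$.

*The limit has finitely many bounces.* By Proposition 4.4(c) and Helly's theorem, we may assume that $q$ converges uniformly and that $s$ converges almost everywhere to a function of bounded variation. In the limit, $q\le0$, $\dot q=s$, and the motion is a flight wherever $q<0$.

Since $\int\sqrt{Q_+}\,dt=O(\delta)$, the wall energy $G(Q)$ tends to zero in measure. So the limit satisfies
$$\rho^2\le s^2+2\Phi(q)\le(1-\rho)^2\quad\text{almost everywhere.}$$
At a zero of $q$, the one-sided limits of $|s|$ therefore lie in $[\rho,1-\rho]$. The zeros are thus isolated, and their number $N$ is finite.

*Each bounce uses action at least $J$.* Around a zero, take intervals that shrink so slowly that the states at their ends converge to the one-sided limits. Truncate them at the ends of the offending interval if necessary. On each, let $z$ be the initial value of $-s$ plus the running integral of $F$. Then $z$ is nondecreasing and $z=-s+o(1)$.

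As a function of $z$, the integral $\int\sqrt{Q_+}F\,dt$ has the bounded derivative
$$\sqrt{Q_+}=\big[\tfrac32(H-z^2/2)_+\big]^{1/3}+o(1).$$
By the Arzelà–Ascoli theorem and (4.9), the clock and the energy converge along a subsequence to functions of $z$ satisfying
$$\phi'=\big[\tfrac32(\mathcal H-z^2/2)_+\big]^{1/3},\qquad\mathcal H(z)=\text{const}+\xi(\phi(z)).$$
Extend $\mathcal H$ by constants. Its cost in (3.5) is
$$A_i=\tfrac12\int\dot\xi(\phi)^2\phi'\,dz,$$
which is the action of $\xi$ over the clock interval of this bounce. Different bounces have nonoverlapping clock intervals, so $\sum_iA_i\le A$.

*There is no passage.* Flights lose energy. So a limiting passage contains a bounce, its first incoming speed is $\rho$, and its last outgoing speed is $1-\rho$. Successive bounces are linked by $R$.

For small $\rho$, there is $r_\rho$ with $R(r_\rho)=\rho$, and we may take $r_\rho\to0$ as $\rho\to0$. Prepend a bounce from $0$ to $r_\rho$, and raise the last outgoing speed to $1$. The last incoming speed is at most $\nu$, so Lemma 3.2(a,b) gives
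$$K\le r_\rho^{7/3}J(0,1)+\Big(\frac{1-\nu^2}{(1-\rho)^2-\nu^2}\Big)^2A .$$
Fix $\rho$ so small that this is false. The choice does not depend on $T_0$.

*There is no long stay.* Each complete flight loses energy at least
$$d_\rho=\min_{\rho\le r\le1-\rho}\tfrac12\big(r^2-R(r)^2\big)>0 .$$
By the Cauchy–Schwarz inequality in (3.5), bounce $i$ gains at most $2\sqrt{A_i}$. Thus $(N-1)d_\rho\le\frac12+2\sqrt{NA}$, which bounds $N$ independently of $T_0$. During a flight, $1+p\ge\rho/4$ grows like $e^{kt}$ and stays bounded, so flight times are bounded too. This is a contradiction for large $T_0$. ∎

If $H$ reaches $(1-\rho)^2/2$, the time since its last visit to $\rho^2/2$ is either a passage of length at most $T_0$ or contains a long stay. Therefore
$$\mathbb P(\zeta_\rho\le t)\le\mathbb P(S\le t)+(1+t)\,e^{-(A-o(1))\Lambda}.$$
Take $t=e^{(K-\eta)\Lambda}$ and $A>K-\eta$. Since $T\ge\zeta_\rho$, (4.6) gives the lower bound in Theorem 4.1.

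### 4.4. Fluctuations that attain the bound

Enlarge $C_1$ so that, by (4.3) and the bound on $\int F$, every unit interval before $\zeta$ contains a time with $q\le C_1\mu$. Say that the process is *at the wall* when $|q|\le C_1\mu$. Probabilities below are conditional on the past at the starting time.

**Lemma 4.8.** *Let $r\ge0$ and $0<r'\ne1$, with $J(r,r')<\infty$. Given $\eta,\iota'>0$, there are $\iota,T_1>0$ with the following property. Start at a stopping time at the wall with $|p-r|\le\iota$. With probability at least $e^{-(J(r,r')+\eta)\Lambda}$, within time $T_1$ either $\zeta$ occurs, or $r'<1$ and the process returns to the wall with $|p-R(r')|\le\iota'$.*

*Proof.* Choose a profile as in Lemma 3.2(c), with cost below $J(r,r')+\eta/2$. On $[-r,r']$, set
$$Q=\big[\tfrac32(\mathcal H-z^2/2)\big]^{2/3},\qquad d\vartheta=Q^{-1/2}dz,\qquad h=\mathcal H'(z).$$
This solves (3.4) on a finite interval, and $\frac12\int h^2d\vartheta$ equals the cost. Continue for one more unit of fast time with $h=0$, ending at $z=r'$ and $Q=-r'$. The lower bound in Lemma 3.2(c) gives $\int Q^{-1}dz<\infty$. Hence $\int|Q|^{-1/2}d\vartheta<\infty$ along the whole path.

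In the same fast time, $\hat z=-p$ and $\hat Q=q/\delta$ satisfy
$$\hat z=\hat z(0)+\int\sqrt{\hat Q_+}+o(1),\qquad\hat Q=-\int\hat z+\Lambda^{-1/2}\hat B+o(1),$$
where $\hat B$ is a Brownian motion. By Schilder's theorem, $\Lambda^{-1/2}\hat B$ stays within $\iota$ of $\int h$ with probability at least $e^{-(J+2\eta/3)\Lambda}$. We have
$$\Big|\sqrt{\hat Q_+}-\sqrt{Q_+}\Big|\le|Q|^{-1/2}|\hat Q-Q| .$$
On that event, Gronwall's inequality therefore keeps $(\hat z,\hat Q)$ within $C\iota+o(1)$ of $(z,Q)$, unless $\zeta$ occurs first.

If $r'>1$, then $1+p$ is now below a negative constant. Since $F\ge0$, (4.2) forces $\zeta$ within a bounded time.

If $r'<1$, require also that the increment of $\Lambda^{-1/2}\hat B$ over every further fast time $\vartheta$ stay below $r'(1+\vartheta)/4$. This independent event has probability tending to one. On it, $\hat Q\le-r'/2$, and hence $F=0$, for as long as $s\le-r'/2$. With $F=0$ the drift of $s$ is bounded, so this lasts for a fixed positive time in $t$. The path therefore follows the flight of Lemma 3.1, with error $C\iota+o(1)$, until it next reaches the wall. The return is transversal, which proves the claim for small $\iota$. ∎

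Fix $\eta>0$. Take a nearly optimal chain in (3.6), and use Lemma 3.2(b) to raise $r_N$ slightly above $1$, keeping the cost below $K+\eta/4$.

This chain can be entered from any incoming speed $r\ge0$ at no extra cost. If $r>r_N$, use the free bounce $J(r,r)=0$. Otherwise, let $j\ge1$ be the first index with $r_j\ge r$. Then $R(r_{j-1})\le r$, so $J(r,r_j)\le J(R(r_{j-1}),r_j)$.

Apply Lemma 4.8 along the chain, choosing the tolerances backward. The possible incoming speeds are bounded, so finitely many tolerance intervals cover them. We obtain $\iota,T_2>0$ with the following property, where a *contact* is a time at the wall with $p\ge-\iota$:

$$\text{from any contact, $\zeta$ occurs within time $T_2$ with probability at least }e^{-(K+\eta/3)\Lambda}.\tag{4.10}$$

It remains to exclude long delays near the Narrow bump.

**Lemma 4.9.** *From any stopping time $t_0<\zeta$, a contact or $\zeta$ occurs within time $3+k^{-1}\log(1/\mu)$ with probability at least $e^{-o(\Lambda)}$.*

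*Proof.* Put $t_1=t_0+3$ and $t_2=t_1+k^{-1}\log(1/\mu)$. Suppose neither event occurs by $t_2$. We claim that $F=0$ on $[t_1,t_2]$. We use the following consequence of (4.2) and $q\le o(1)$:

(∗) If $p\le-\iota/2$ on an interval of fixed positive length, then $q$ is below a negative constant at its end.

At some time before $t_0+1$ we have $q\le C_1\mu$. During the next unit of time, either $q<-C_1\mu$ throughout, or the process is at the wall at some moment, with $p<-\iota$. In the second case, $F\ge0$ keeps $p\le-\iota/2$ for a short fixed time, and (∗) applies. In both cases, there is an interval of fixed positive length before $t_1$ on which $q<-C_1\mu$.

The next visit to the wall would be a contact. Indeed, $F=0$ leading up to it, so $p$ has bounded drift. If $p<-\iota$ at the visit, then (∗) applies to a preceding interval and contradicts $q=-C_1\mu$. So there is no such visit, and the claim follows.

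Solving the equation for $p$ on $[t_1,t_2]$ and using $|p(t_2)|\le C$ gives
$$\Big|1+p(t_1)+\sigma_1\int_{t_1}^{t_2}e^{-k(t-t_1)}dB_1\Big|\le C\mu^{1/2}.$$
Given the past at $t_1$, the expression inside is Gaussian, with variance comparable to $\delta/\Lambda$. Whatever its mean, the inequality fails with probability at least $\mathbb P(\mathcal N>C\mu^{1/3}\Lambda^{1/2})=e^{-o(\Lambda)}$, where $\mathcal N$ is standard normal. ∎

*Completion of the proof of Theorem 4.1.* By (4.10) and Lemma 4.9, $\zeta$ occurs in each successive block of length $C\log(1/\mu)$ with conditional probability at least $e^{-(K+\eta/2)\Lambda}$. Hence
$$\mathbb P\big(\zeta>\log(1/\mu)\,e^{(K+\eta)\Lambda}\big)\to0 .$$
Lemma 4.5 and (4.6) give the upper bound. ∎

*Proof of Corollary 4.2.* Part (a) follows from the theorem, since eventually $\log(1/\mu)\le\log(1/\epsilon)$. For (b), there is $c>0$ such that, with probability tending to one,
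$$T-C\log^2(1/\mu)\le\zeta\le\mu^{-1/3+c}.$$
The midpoint error in Proposition 4.4(a) is then $O(\mu^{7/6+c})$. This is $o(\sqrt\epsilon)$, because $\sqrt\epsilon\asymp\mu^{7/6}\Lambda^{-1/2}$. ∎

### 4.5. Networks with I-I connections

When $\beta>0$, any inhibition that narrows the E bump also lowers the I peak, so the burst shuts itself off.

*Proof of Theorem 4.3.* Take $n$ to be a small constant. By (4.1) and Proposition 4.4(a), it suffices to show that $p>-1/2$ before $S$. Let $n'=Cn+o(1)$ bound both $q_+$ and the oscillations in Proposition 4.4(c).

Suppose $p$ first reaches $-1/2$ at $t_1<S$. Let $t_0$ be its last earlier visit to $-1/4$. Let $t_2$ be the last time in $[t_0,t_1]$ with $q\ge-C_1\mu$, or $t_0$ if there is none. After $t_2$ we have $F=0$ and $k(1+p)\ge k/2$. For small $n'$, this gives $p(t_2)\le-1/2+n'\le-3/8$. In particular, $t_2>t_0$ and $q(t_2)\ge-C_1\mu$.

On $[t_0,t_2]$ we have $p\le-1/4$. Variation of constants in the equation for $q$ gives
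$$\int_{t_0}^{t_2}e^{-\gamma(t_2-t)}\left(\tfrac14+\beta F\right)dt\le Cn'+o(1).$$
For small $n'$, this forces $t_2-t_0\le1$, and then $\int_{t_0}^{t_2}F\le Cn'/\beta+o(1)$. The equation for $p$ now gives
$$p(t_2)\ge-\tfrac14-Cn'/\beta-n'-o(1).$$
For small $n$ and $\mu$, this exceeds $-3/8$, a contradiction. ∎

## 5. Discussion

Corollary 4.2 limits how far the wandering theory of [3] can be extended on a ring without I-I connections. Inside the critical distance, and while $\mu^{7/3}/\epsilon$ is still large, the bump vanishes before the timescale $1/\epsilon$. Refining the variance formula cannot change this. Interpopulation correlations, which reduce wandering, leave the critical distance unchanged to leading order.

The loss of the I bump and the loss of the memory are distinct events. If $\mu^3\ll\epsilon\ll\mu^{7/3}$, then (4.2) gives $q=\sigma_2B_2+O(\mu)$ on $[0,\mu]$, and $\sigma_2\sqrt\mu\gg\mu$. With probability tending to one, the I population therefore falls silent at some moment before time $\mu$. A description by four interfaces ends there, although the E bump persists for a time at least $e^{(K-o(1))\Lambda}$. Proposition 4.4 remains valid through these silent periods.

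Cihak, Eissa, and Kilpatrick observed that weak I-I connections enlarge the stable region and reduce variance. Theorems 4.1 and 4.3 show that such connections also change the order of the extinction barrier. At $\epsilon=\mu^{7/3}/\log(1/\mu)$, for example, the lifetime is polynomial in $1/\mu$ without them and exceeds $\exp(\mu^{-1/3})$ with them.

Several questions remain. We have not proved a matching upper bound in Theorem 4.3, or a Brownian limit over the full timescale $1/\epsilon$ beyond the critical distance. Our results are asymptotic, and the separation between bounces and flights improves only as $\mu^{1/3}$. They also require a steep firing rate. For a sigmoid of fixed gain, we expect a crossover to the classical exponent sufficiently near its own saddle-node.
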